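# A short proof of Letac's duality theorem for real quadratic and cubic exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ generate a natural exponential family on $\mathbb R$ whose variance function is a polynomial of degree at most three. Letac showed, type by type, that $\mu$ has an infinitely divisible dual measure unless the family is hyperbolic, in which case it has no dual. We prove this for all values of the parameters without computing any dual. One energy identity for a linear differential equation covers the six cubic types. A convolution of exponentials covers the five non-hyperbolic Morris types. The hyperbolic type is excluded because the derivative of a meromorphic function has no simple pole.

## 1. Introduction

Let $\overline X_n$ be the average of $n$ independent Poisson variables with mean 1. For $m>1$, Cramér's theorem gives
$$\Pr(\overline X_n>m)^{-1/n}\longrightarrow m^me^{1-m}.$$
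As a function of $m$, this limit is the Laplace transform of a positive measure. Letac [7] calls that measure a dual of the Poisson law, and asks which laws have a dual. His paper has no numbered theorem. We take as its main result the one announced in its introduction and established in its Sections 3.6, 4 and 5: *among the real exponential families whose variance function $V$ is a polynomial of degree at most three, exactly the hyperbolic ones have no dual, and the other duals are infinitely divisible.*

The proof in [7] goes through the twelve types of Morris [9] and of Letac and Mora [8]. It rests on six integral identities built from the Landau law and the Frullani integral (Proposition 7 there; we follow the arXiv numbering). The two arcsine types need separate Laplace inversions, and one of them needs a trigonometric inequality. The hyperbolic law is excluded by a computer expansion to order eight, for one value of the power parameter.

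We keep one tool of [7], the classical fact that a dual exists as soon as $1/V$ is the Laplace transform of a positive measure. The simplification is that positivity can be seen without finding that measure. For a cubic family, $1/V$ is the Laplace transform of the solution of
$$ag''+bg'+cg=1,\qquad g(0)=g'(0)=0,$$
where $a>0$ and $b,c\ge0$. Multiplying by $g'$ and integrating writes $g$ as a sum of non-negative terms. This replaces all the cubic calculations.

The ingredients are old. The identity just described is the energy balance of a damped oscillator. Convolutions of exponentials are the simplest Pólya frequency functions of Schoenberg [10], and rational Laplace transforms of non-negative functions were studied by Zemanian [13].

The closest recent work is that of Yahata [12] on the simple quadratic families in $\mathbb R^n$, a class which does not contain the cubic families. Fact 4.5 of [12] quotes, from a 2026 work of the same author, that no power of the hyperbolic law has a dual. I have not seen that proof. Holomorphic extension is listed as a necessary condition in [12, Note 3.8], so it may be close to the one below, and no priority is claimed for the hyperbolic case.

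Section 2 fixes the notation. Section 3 proves one test for existence and one for non-existence, and Section 4 proves the theorem. Section 5 recovers the explicit formulas of [7]. Like [7], we start from the list of the twelve types, but Section 6 shows that even this list can be avoided. Section 7 comments on higher degrees and dimensions.

## 2. Laplace transforms and duality

For a positive measure $\mu$ on $\mathbb R$, put
$$B_\mu(s)=\int_{\mathbb R}e^{-sx}\mu(dx),\qquad \ell_\mu=\log B_\mu,$$
and let $S(\mu)$ be the interior of $\{B_\mu<\infty\}$. The function $B_\mu$ is holomorphic in the strip $S(\mu)+i\mathbb R$. We write $\mu\in\mathcal M(\mathbb R)$ if $S(\mu)\ne\emptyset$ and $\mu$ is not concentrated on one point. The probabilities $e^{-sx-\ell_\mu(s)}\mu(dx)$, $s\in S(\mu)$, then form the exponential family $F=F(\mu)$.

The mean $m=-\ell_\mu'(s)$ ranges over an open interval $M_F$, and $s=\varphi_\mu(m)$ denotes the inverse map. The variance function is $V_F=-1/\varphi_\mu'$. We say that $\mu$ is infinitely divisible with Lévy measure $\nu$ if, for one and hence for every $s\in S(\mu)$, the corresponding member of $F$ is infinitely divisible with Lévy measure $e^{-sx}\nu(dx)$.

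A *dual* of $\mu$ is a measure $\mu^*\in\mathcal M(\mathbb R)$ such that $M_F\subset S(\mu^*)$ and $-\ell'_{\mu^*}(-\ell'_\mu(s))=s$ on $S(\mu)$. Equivalently, $\ell_{\mu^*}$ coincides on $M_F$ with a primitive $h$ of $-\varphi_\mu$. Every such primitive satisfies
$$h''=1/V_F.\tag{1}$$

Suppose now that $V_F$ is the restriction to $M_F$ of a polynomial $V$ of degree at most three. After a map $x\mapsto\pm x+x_0$, the family is of at least one of the following kinds.

- **(A)** All the roots of $V$ are real. Constants are included.
- **(B)** $M_F=(0,\infty)$ and $V(m)=am^3+bm^2+cm$, with $a>0$ and $b,c\ge0$.
- **(C)** $M_F=\mathbb R$ and $V$ is quadratic without real roots. These are the hyperbolic families.

This is visible on the list of types, which consists of the hyperbolic type and the eleven rows of the table in Section 5. The first five rows are of kind (A) and the last six are of kind (B). Positive dilations and convolution powers preserve each kind. A proof that does not use the list is given in Section 6.

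## 3. Existence and non-existence of a dual

The first proposition is classical; see [6] and [7, Proposition 3 and Example 2]. We include its proof, which is the usual construction behind Kolmogorov's canonical formula [4, Section 28].

**Proposition 1.** *Let $\mu\in\mathcal M(\mathbb R)$ and $F=F(\mu)$. If $1/V_F=B_\rho$ on $M_F$ for a positive measure $\rho$, then $\mu$ has a dual. This dual is infinitely divisible, with Gaussian variance $\rho(\{0\})$ and Lévy measure $x^{-2}\rho(dx)$ on $\mathbb R\setminus\{0\}$.*

**Proof.** We seek a measure with Laplace transform $e^h$ on $I=M_F$, knowing from (1) that $h''=B_\rho$. Translating $I$ multiplies this measure and $\rho$ by the same exponential. Adding an affine function to $h$ translates the measure and multiplies it by a constant. So we may assume that $0\in I$ and $h(0)=h'(0)=0$. Then $\rho$ is bounded, and two integrations give
$$h(m)=\int_{\mathbb R}\frac{e^{-mx}-1+mx}{x^2}\,\rho(dx),\qquad m\in I.\tag{2}$$
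The integrand is non-negative, and is read as $m^2/2$ at $x=0$.

Let $h_n$ be the same integral with the set $0<|x|<1/n$ removed. Then $e^{h_n}=B_{P_n}$, where $P_n$ is the convolution of a centred Gaussian law and a centred compound Poisson law, both possibly degenerate. For $m=-it$ with $t$ real, the integrand in (2) is bounded by $t^2/2$. Hence the characteristic functions of $P_n$ converge to the continuous function $e^{h(-it)}$, with $h(-it)$ defined by (2). Thus $P_n$ converges weakly to an infinitely divisible law $P$, whose Lévy–Khintchine formula is (2).

Given $m\in I$, choose $q>1$ with $qm\in I$. The bound $B_{P_n}(qm)\le e^{h(qm)}$ makes $e^{-mx}$ uniformly integrable. Therefore $B_P(m)=\lim e^{h_n(m)}=e^{h(m)}$. Finally, $P$ is not a Dirac mass since $h''>0$. ∎

**Proposition 2.** *Let $\mu\in\mathcal M(\mathbb R)$ and $F=F(\mu)$. If $V_F$ is the restriction of a polynomial $V$ having a simple complex root with real part in $M_F$, then $\mu$ has no dual.*

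**Proof.** The Laplace transform $B$ of a dual would be holomorphic in $M_F+i\mathbb R$. By (1) and the identity theorem, $(B'/B)'=1/V$ as meromorphic functions in this strip. The right side has a simple pole there, which the derivative of a meromorphic function cannot have. ∎

## 4. Duals of the Morris and cubic families

**Theorem.** *Let $\mu\in\mathcal M(\mathbb R)$, and suppose that the variance function of $F=F(\mu)$ is the restriction of a polynomial $V$ of degree at most three.*

1. *If $F$ is hyperbolic, then $\mu$ has no dual.*
2. *Otherwise $1/V=B_\rho$ on $M_F$ for a positive measure $\rho$, and $\mu$ has an infinitely divisible dual with Gaussian variance $\rho(\{0\})$ and Lévy measure $x^{-2}\rho(dx)$ on $\mathbb R\setminus\{0\}$.*

**Proof.** For kind (C), the roots of $V$ are simple and $M_F=\mathbb R$, so Proposition 2 applies.

For the other kinds, Proposition 1 reduces the problem to the existence of $\rho$. This is not affected by a map $x\mapsto\pm x+x_0$ of the family, which only reflects $\rho$ and multiplies it by an exponential.

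*Kind (A).* On $M_F$, the function $1/V$ is a positive constant times a product of factors $1/|m-r|$ with $r\notin M_F$. According as $r$ lies to the left or to the right of $M_F$, such a factor equals
$$\int_0^\infty e^{-mx}e^{rx}\,dx\qquad\text{or}\qquad\int_{-\infty}^0e^{-mx}e^{rx}\,dx.$$
So $\rho$ is a positive multiple of a convolution of positive measures, the empty convolution being $\delta_0$.

*Kind (B).* Let $g$ be the solution on $[0,\infty)$ of
$$ag''+bg'+cg=1,\qquad g(0)=g'(0)=0.\tag{3}$$
The roots of $az^2+bz+c$ have non-positive real parts, so $g$ and its derivatives grow at most polynomially. Taking Laplace transforms in (3) gives
$$\int_0^\infty e^{-mx}g(x)\,dx=\frac1{m(am^2+bm+c)}=\frac1{V(m)},\qquad m>0.$$
Multiplying (3) by $g'$ and integrating from $0$ to $x$ gives
$$g(x)=\frac a2\,g'(x)^2+b\int_0^xg'(t)^2\,dt+\frac c2\,g(x)^2\ \ge\ 0.$$
So we can take $\rho(dx)=g(x)\mathbf 1_{(0,\infty)}(x)\,dx$. ∎

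## 5. The dictionary of duals

Since existence is settled, the explicit formulas only have to be checked by differentiation. Any solution of $h''=1/V$ is the log-Laplace transform of a translate of a dual. In the table, $g$ is the density of $\rho$, so the Lévy density of the dual is $g(x)/x^2$. Unless stated otherwise, $M_F=(0,\infty)$ and $g$ vanishes for $x<0$. In the last six rows, $g$ is the solution of (3). We take $R>1$, $0<\theta<\pi/2$ and $Q=1+2m\cos\theta+m^2$.

| Type | $V(m)$ | $g(x)$ | $h(m)$ |
|---|---|---|---|
| Gaussian, $M_F=\mathbb R$ | $1$ | none: $\rho=\delta_0$ | $m^2/2$ |
| Poisson | $m$ | $1$ | $m\log m-m$ |
| Bernoulli, $M_F=(0,1)$ | $m(1-m)$ | $\min(1,e^x)$ on $\mathbb R$ | $m\log m+(1-m)\log(1-m)$ |
| Negative binomial | $m(1+m)$ | $1-e^{-x}$ | $m\log m-(1+m)\log(1+m)$ |
| Gamma | $m^2$ | $x$ | $-\log m$ |
| Inverse Gaussian | $m^3$ | $x^2/2$ | $1/(2m)$ |
| Kendall–Ressel | $m^2(1+m)$ | $x-1+e^{-x}$ | $(1+m)\log\frac{1+m}{m}$ |
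| Abel | $m(1+m)^2$ | $1-(1+x)e^{-x}$ | $m\log\frac m{1+m}$ |
| Takács | $m(1+m)(1+Rm)$ | $1+\frac{e^{-x}-Re^{-x/R}}{R-1}$ | $m\log m+\frac{(1+m)\log(1+m)-(1+Rm)\log(1+Rm)}{R-1}$ |
| Strict arcsine | $m(1+m^2)$ | $1-\cos x$ | $m\log\frac m{\sqrt{1+m^2}}-\arctan m$ |
| Large arcsine | $mQ$ | $1-e^{-x\cos\theta}\frac{\sin(\theta+x\sin\theta)}{\sin\theta}$ | $m\log\frac m{\sqrt Q}-\frac{1+m\cos\theta}{\sin\theta}\arctan\frac{m+\cos\theta}{\sin\theta}$ |

The last two entries for $h$ correct the closed forms printed in the arXiv text of [7]. A convolution power of order $\lambda$ replaces $V(m)$, $g(x)$ and $h(m)$ by $\lambda V(m/\lambda)$, $g(\lambda x)$ and $\lambda h(m/\lambda)$. This covers the binomial families in particular.

**Dual pairs.** A finite endpoint of $M_F$ is a root of $V$, so $h''$ is unbounded near it. Hence $S(\mu^*)=M_F$, and $\mu$ is in turn a dual of $\mu^*$. The variance of the dual family at the mean $s=-h'(m)$ is $1/V(m)$. For the first six rows this gives, in order,
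$$1,\qquad e^s,\qquad 4\cosh^2(s/2),\qquad 4\sinh^2(s/2),\qquad s^2,\qquad (2s)^{3/2}.$$

**Types of Lévy measures.** In [7], a Lévy measure has type 0 if it is bounded, type 1 if it is unbounded but integrates $\min(1,|x|)$, and type 2 otherwise. If $M_F=(0,\infty)$ and $V$ has degree $d$, then $g(x)\sim Cx^{d-1}$ at $0$, with $C>0$. So the members of the dual family have type $3-d$. In the Bernoulli case $g(0)=1$, and the type is 2.

**The integral identities.** The six identities of [7, Proposition 7] now follow. If $M_F=(0,\infty)$ and $d\ge2$, integrate $h''=B_\rho$ first from $+\infty$ and then from $m_0>0$. This gives
$$h(m)-h(m_0)=(m-m_0)\,h'(+\infty)+\int_0^\infty(e^{-mx}-e^{-m_0x})\frac{g(x)}{x^2}\,dx.$$
Letting $m_0\downarrow0$ yields the negative binomial, Abel and Takács identities, where $h'(+\infty)$ equals $0$, $0$ and $-R\log R/(R-1)$ respectively. Taking $m_0=1$ and $m=s+1$ yields the Kendall–Ressel identity, with a factor $e^{-x}$ that is missing from formula (18) of [7].

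Formula (2) with $\rho(dx)=e^{-|x|}dx$ is the identity for $(1+m)^{1+m}(1-m)^{1-m}$. Finally,
$$m\log m-m=\int_0^\infty(e^{-mx}-1+mxe^{-x})\frac{dx}{x^2},$$
because both sides have second derivative $1/m$, first derivative $0$ at $m=1$, and limit $0$ at $m=0$.

## 6. The three kinds without the classification

This section is not needed for the twelve listed types. It makes the theorem independent of the fact that the list is complete.

We use Landau's theorem: for $\mu\in\mathcal M(\mathbb R)$, a finite endpoint of $S(\mu)$ is a singular point of $B_\mu$ [11, Chapter II, Theorem 5b]. The next proposition is contained in [8]. Its proof by continuation and a principal value follows the approach of Bar-Lev, Bshouty and Enis [2] and of Chen [5].

**Proposition 3.** *Let $\mu\in\mathcal M(\mathbb R)$, and suppose that the variance function of $F=F(\mu)$ is the restriction of a polynomial $V$ of degree at most three. Then $M_F$ is a connected component of $\{V>0\}$, and after a map $x\mapsto\pm x+x_0$ the family is of kind (A), (B) or (C).*

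**Proof.** Let $I$ be the component containing $M_F$, and extend $\varphi_\mu$ to a primitive $\varphi$ of $-1/V$ on $I$. Then $\varphi^{-1}$ is an analytic extension of $-\ell'_\mu$ to the open interval $\varphi(I)$. Landau's theorem gives $S(\mu)=\varphi(I)$, so $M_F=I$.

Only a cubic $V$ with two non-real roots remains to be considered. After a map $x\mapsto\pm x+x_0$, we have $M_F=(0,\infty)$ and $V(m)=m(am^2+bm+c)$, with $a,c>0$ and $b^2<4ac$. We must show that $b\ge0$.

Multiplying $\mu$ by an exponential, we may take $\varphi(m)=\int_m^\infty dt/V(t)$. Then $B_\mu$ is holomorphic in $H=\{\operatorname{Re}s>0\}$. The derivative of $\ell_\mu(\varphi(m))$ is $m/V(m)$, so for some $C>0$
$$B_\mu'(\varphi(m))=-Cm\exp\int_0^m\frac{dt}{at^2+bt+c},\qquad m>0.\tag{4}$$

Suppose that $b<0$. Then $0<V(t)<-V(-t)$ for $t>0$, and therefore
$$p=\mathrm{p.v.}\int_{\mathbb R}\frac{dt}{V(t)}=\int_0^\infty\Big(\frac1{V(t)}+\frac1{V(-t)}\Big)dt\in(0,\infty).$$
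Continue $\varphi$ along a small upper half-circle around $0$, and then along the negative axis. The function $\varphi(m)+c^{-1}\log m$ is holomorphic near $0$ and real on the real axis. Hence $\operatorname{Re}\varphi>0$ on the half-circle, and for $m<0$
$$\varphi(m)=\mathrm{p.v.}\int_m^\infty\frac{dt}{V(t)}-\frac{i\pi}c.$$
The real part exceeds $p$, because $V<0$ on the negative axis. Thus $\varphi$ stays in $H$, and (4) persists along the path. As $m\to-\infty$, its left side tends to the finite number $B'_\mu(p-i\pi/c)$, while its right side tends to $+\infty$. This is a contradiction. ∎

## 7. Remarks

The argument for kind (A) does not use the degree. So every real exponential family whose variance function is a polynomial with only real roots has an infinitely divisible dual. This includes the variance functions $m(1+m/p)^r$ of Bar-Lev and Ridder [3], where $p>0$ and $r$ is a positive integer.

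The conclusion for kind (B) fails in degree four. By Bar-Lev's criterion [1], every non-zero polynomial with non-negative coefficients and no constant term is a variance function on $(0,\infty)$. One of them is $m+m^4$, which has the simple root $e^{i\pi/3}$. By Proposition 2, this family has no dual.

The self-dual and multivariate examples of [7, Sections 6 and 7] are separate results and are not reproved here. For the simple quadratic families in $\mathbb R^n$, the reader should consult [12]. Theorem A there states that a negative multinomial-gamma family with power $\lambda>0$ has a dual exactly when $\lambda\ge(n-1)/2$. For $n=2$ and $n=3$, this contradicts some of the non-existence statements in [7, Section 7.3].
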